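\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ran}{ran}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\title{\Large\bf Sharp mixed-type rates for separable convex optimization with a prescribed matrix: nonergodic schemes, linearization and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Zhang proved nonergodic mixed-type rates for separable convex problems with a linear constraint. Their rates are optimal for the worst matrix with given block norms. We determine the optimal rate for each prescribed matrix. It is governed by one explicit function of the kernel of the matrix and of the convexity and smoothness constants of the blocks. A discretized primal-dual flow attains this rate at the last iterate. Under a normalization of the data, a lower bound for all randomized methods matches it up to absolute constants for two blocks, and up to a factor $\ln\ln(1/\epsilon)$ for any number of blocks. We also give a necessary and sufficient condition for the rate $O(1/k^2)$. Whenever it holds, a fully linearized scheme that solves no linear system attains this rate.
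\end{abstract}

\noindent{\bf Keywords:} separable convex optimization, primal-dual splitting, Lyapunov function, mixed-type rate, nonergodic rate, lower complexity bound

\section{Introduction}

We study the convex program with $m$ blocks
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}F(x):=\sum_{i=1}^m f_i(x^i)\quad\text{s.t.}\quad Kx:=\sum_{i=1}^mA_ix^i=b,
\end{equation}
where $x^i\in\R^{n_i}$ and $K\neq0$. Each $f_i$ has convexity modulus $\mu_i\ge0$ and consists of an $L_i$-smooth part and a proximable part. We assume that $\mathcal L(x,\lambda)=F(x)+\dual{\lambda,Kx-b}$ has a saddle point $(x^*,\lambda^*)$. We write $F^*=F(x^*)$, and $G(x)=\mathcal L(x,\lambda^*)-F^*$ is the Lagrangian gap.

For $m=2$, Luo and Zhang \cite{LZ} bounded $G$, $|F-F^*|$ and $\nm{Kx-b}$ at the last iterate by multiples of a factor $\theta_k$. For their fully linearized schemes (Theorems 3.3 and 4.3 and Remark 4.1 there), the estimate has the form
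\begin{equation}\label{eq:old}
\theta_k\lesssim\sum_{i=1}^2\min\Big\{\frac{\nm{A_i}}{\sqrt{\gamma_i}\,k}+\frac{L_i}{\gamma_ik^2},\ \frac{\nm{A_i}^2}{\mu_ik^2}+e^{-ck\sqrt{\mu_i/L_i}}\Big\},
\end{equation}
where $\gamma_i>0$ weighs the initial error of block $i$. A single block with $\mu_i=0$ makes this $O(1/k)$. Yet the constraint can pass strong convexity and smoothness from one block to another, and the norms $\nm{A_i}$ do not see this.

In this work we measure that effect sharply. Let $\nu_i=1/(\mu_i+L_i)$ if $f_i$ has no nonsmooth part, and $\nu_i=0$ otherwise. Let $\sigma_i>0$ weigh the initial error of $A_i^\top\lambda$. For $0<\theta\le1$ set
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=1+\Lambda_1(\theta)+\Lambda_2(\theta),\qquad
\Lambda_1=\max_{u,p}\sum_i\nm{u^i}\nm{p^i},\qquad
\Lambda_2=\max_u\Big(\sum_iL_i\nm{u^i}^2\Big)^{1/2},
\end{equation}
where the maxima run over
\[
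u\in\ker K,\quad\sum_i(\mu_i+\theta\gamma_i)\nm{u^i}^2\le1,\qquad
p\in\ran K^\top,\quad\sum_i(\nu_i+\theta\sigma_i)\nm{p^i}^2\le1 .
\]
Finally, put
\[
\mathcal I(\epsilon)=\int_\epsilon^1\Lambda(\theta)\,\frac{{\rm d}\theta}{\theta}.
\]
We prove three results.
\begin{itemize}
\item[(i)] A single-loop scheme satisfies the three nonergodic bounds of \cite{LZ}, with $\theta_k\le\epsilon$ once $k\ge25\,\mathcal I(\epsilon)$ (Theorem \ref{thm:first}). An iteration takes one gradient and one proximal step per block, and two linear projections. For $m=2$ this gives a closed mixed-type formula that contains \eqref{eq:old} (Corollary \ref{coro:two}).
\item[(ii)] Under the normalization \eqref{eq:normal}, $\mathcal I(\epsilon)$ is the minimax number of oracle rounds for the given matrix, even among randomized methods. This holds up to absolute constants for $m=2$, and up to $\ln\ln(1/\epsilon)$ for every $m$ (Theorem \ref{thm:lower} and Corollary \ref{coro:minimax}). Since such a statement must be dimension-free, the same matrix $K$ is allowed to act on many columns.
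\item[(iii)] The rate $O(1/k^2)$ is attainable exactly under the linear-algebraic condition \eqref{eq:cond}. It is then attained with matrix-vector products in place of projections (Theorem \ref{thm:second} and Corollary \ref{coro:iff}). One example is a smooth block coupled to a nonsmooth strongly convex block by arbitrary matrices, where \eqref{eq:old} gives $O(1/k)$.
\end{itemize}

\subsection{Outline}
The introduction continues with a review of related work. Section \ref{sec:flow} presents the continuous model. Sections \ref{sec:first} and \ref{sec:second} treat the projected and the linearized schemes, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:end} discusses limitations. Two auxiliary lemmas are proved in the appendices.

\subsection{Review of the one block case}
Accelerated linearized augmented Lagrangian methods give $O(1/k)$ for convex and $O(1/k^2)$ for strongly convex objectives \cite{Luo,Xu}. These orders are optimal for the worst matrix of a given norm \cite{OX}. For smooth objectives the least positive singular value of $K$ can be exploited. Salim et al.\ \cite{Salim} obtained the optimal linear rate in the strongly convex case. Condat, Sadiev and Richt\'arik \cite{CSR} recently obtained $O(1/k^2)$ without strong convexity by a fully split method.

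\subsection{State of the art for two and more blocks}
Nonergodic rates $O(1/k)$ and $O(1/k^2)$ for variants of ADMM appear in \cite{LL,ST,TZ}. Deng and Yin \cite{DY} gave combinations of strong convexity, smoothness and rank conditions under which ADMM converges linearly. Giselsson and Boyd \cite{GB} optimized its metric. Separate oracle counts for many smooth blocks are studied in \cite{Ng}.

Besides \cite{LZ}, two works are closest to ours. Kovalev and Borodich \cite{KB} found the optimal linear rates for smooth bilinear saddle-point problems. Their effective moduli include curvature inherited through the coupling, and their lower bounds take the worst matrix with given extreme singular values. The paper \cite{CSR} also reaches $O(1/k^2)$ for $f(x)+g(Ax)$ with smooth $f$, when $g$ is smooth or $A$ is surjective. In these results the whole primal problem or the whole dual problem is curved. Condition \eqref{eq:cond} allows both to have flat directions. We know of no earlier mixed-type bound that is sharp for each matrix.

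\subsection{Dynamical systems and borrowed tools}
Our Lyapunov functions and scaling factors follow \cite{Luo,LC,LZ}; see \cite{LZS} for a recent model of the separable problem. A range inclusion between nonsmooth and smooth blocks is used in \cite{OPJ} to prove exponential stability of a primal-dual flow.

Several further ideas are borrowed. Keeping primal and dual estimates in complementary subspaces, together with the identity \eqref{eq:pair}, comes from partial inverses and projective splitting \cite{ES,Sp}. Smooth parts are linearized as in FISTA \cite{BT}. Lemma \ref{lem:scale} is analogous to diagonal scaling in robust control \cite{Do}. Using the dissipation of a primal-dual step to gain dual curvature appears in \cite{CSR,Salim}. Chains with dead zones and random rotations are taken from Woodworth and Srebro \cite{WS}.

\section{Continuous Dynamical Systems}\label{sec:flow}

\subsection{Preliminaries}
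The symbol $\lesssim$ hides an absolute constant, independent of $m$, $K$ and all parameters. The symbol $O(\cdot)$ may hide the data.

\begin{assum}\label{as}
For every $i$ we have $f_i=\frac{\mu_i}2\nm{\cdot}^2+h_i+\psi_i$, where $\mu_i\ge0$, $h_i:\R^{n_i}\to\R$ is convex with $L_i$-Lipschitz gradient, and $\psi_i$ is proper, closed and convex. A known, possibly empty, set $\mathcal S$ of blocks satisfies $\psi_i=0$ and $L_i>0$. We put $\nu_i=1/(\mu_i+L_i)$ for $i\in\mathcal S$ and $\nu_i=0$ otherwise.
\end{assum}

Set constraints on $x^i$ are absorbed in $\psi_i$, and $h$ and $\psi$ denote the sums over all blocks. A matrix is \emph{block scalar} if it multiplies each block by a nonnegative number. Let $M,N,L,\gamma,\sigma$ be the block scalar matrices with entries $\mu_i,\nu_i,L_i,\gamma_i,\sigma_i$, and let $\nm{x}_P^2=\dual{Px,x}$. Define
\[
U=\ker K,\quad V=U^\perp,\quad\mathcal F=\{x:Kx=b\},\quad
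\Gamma(\theta)=M+\theta\gamma,\quad\Theta(\theta)=N+\theta\sigma .
\]
With $p^*=-K^\top\lambda^*\in V\cap\partial F(x^*)$, we have $G(x)=F(x)-F^*-\dual{p^*,x-x^*}$. This is a sum of nonnegative block terms $G_i(x^i)$. The definition \eqref{eq:Lambda} gives
\begin{equation}\label{eq:mono}
\Lambda(\theta)\le\Lambda(t\theta)\le\Lambda(\theta)/t\qquad(0<t\le1).
\end{equation}

\begin{lem}\label{lem:basic}
Let $\alpha>0$, $x\in\operatorname{dom}F$, $x_+=(x+\alpha v)/(1+\alpha)$ and $g\in\nabla h(y)+Mx_++\partial\psi(x_+)$. Then
\begin{equation}\label{eq:basic}
(1+\alpha)G(x_+)-G(x)\le\alpha\dual{g-p^*,v-x^*}+\frac{1+\alpha}2\nm{x_+-y}_L^2-\frac\alpha4\nm{x_+-x^*}_M^2-\frac\alpha4\nm{g-p^*}_N^2 .
\end{equation}
Moreover, for all $e\in\R^n$,
\begin{equation}\label{eq:shift}
G(x+Ne)\le2G(x)+\nm{e}_N^2 .
\end{equation}
\end{lem}

\begin{proof}
The descent lemma for $h$ and the convexity of $\psi$ give, for $z\in\operatorname{dom}F$,
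\[
G(x_+)\le G(z)+\dual{g-p^*,x_+-z}+\tfrac12\nm{x_+-y}_L^2-\sum_i\Delta_i(z),
\]
where
\[
\Delta_i(z)=\frac{\mu_i}2\nm{x_+^i-z^i}^2+h_i(z^i)-h_i(y^i)-\dual{\nabla h_i(y^i),z^i-y^i}\ge\frac{\mu_i}2\nm{x_+^i-z^i}^2 .
\]
For $i\in\mathcal S$, cocoercivity and the Cauchy--Schwarz inequality yield
\[
2\Delta_i(x^*)\ge\mu_i\nm{x_+^i-x^{*i}}^2+L_i^{-1}\nm{\nabla h_i(y^i)-\nabla h_i(x^{*i})}^2\ge\nu_i\nm{g^i-p^{*i}}^2 .
\]
Hence $\sum_i\Delta_i(x^*)\ge\frac14\nm{x_+-x^*}_M^2+\frac14\nm{g-p^*}_N^2$. Adding the case $z=x$ to $\alpha$ times the case $z=x^*$ proves \eqref{eq:basic}.

For $i\in\mathcal S$ the function $G_i$ is nonnegative and $\nu_i^{-1}$-smooth, so $\nu_i\nm{\nabla G_i}^2\le2G_i$. The descent lemma and Young's inequality then give \eqref{eq:shift}.
\end{proof}

We shall also use the following identity, which holds because $u-x^*\perp p-p^*$. For $u\in\mathcal F$, $p\in V$, $d\in\R^n$ and block scalar $\rho$,
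\begin{equation}\label{eq:pair}
\dual{p-\rho d-p^*,\,u+d-x^*}=\dual{d,p-p^*}-\dual{\rho d,u-x^*}-\nm{d}_\rho^2 .
\end{equation}

\subsection{The projected flow and its decay}
Suppose here that $F$ is continuously differentiable. Let $\theta=e^{-t}$ and let $\rho(t)\succ0$ be block scalar. Our model is
\begin{equation}\label{eq:flow}
\left\{\begin{aligned}
x'&=u-x+d,&&d=\rho^{-1}(p-\nabla F(x)),\\
\Gamma(\theta)u'&\in M(x-u)+4\rho d+V,&&u\in\mathcal F,\\
\Theta(\theta)p'&\in N(\nabla F(x)-p)-4d+U,&&p\in V .
\end{aligned}\right.
\end{equation}
Only the restrictions of $\Gamma$ to $U$ and of $\Theta$ to $V$ matter. This is how the blocks share their curvature.

\begin{thm}
Along any $C^1$ solution of \eqref{eq:flow}, the function $\mathcal E=G(x)+\frac18\nm{u-x^*}_{\Gamma}^2+\frac18\nm{p-p^*}_{\Theta}^2$ satisfies $\mathcal E'\le-\mathcal E-\nm{d}_\rho^2$.
\end{thm}

\begin{proof}
Let $g=\nabla F(x)=p-\rho d$. Taking $v=y=x$ in \eqref{eq:basic} shows that
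\[
G(x)'\le\dual{g-p^*,u+d-x^*}-G(x)-\tfrac14\nm{x-x^*}_M^2-\tfrac14\nm{g-p^*}_N^2 .
\]
Since $\Gamma'=M-\Gamma$ and $\Theta'=N-\Theta$, we also have
\begin{align*}
(\nm{u-x^*}_\Gamma^2)'&\le-\nm{u-x^*}_\Gamma^2+\nm{x-x^*}_M^2+8\dual{\rho d,u-x^*},\\
(\nm{p-p^*}_\Theta^2)'&\le-\nm{p-p^*}_\Theta^2+\nm{g-p^*}_N^2-8\dual{d,p-p^*}.
\end{align*}
Combining the three inequalities with \eqref{eq:pair} gives the claim.
\end{proof}

\section{The First Family: Projected Methods}\label{sec:first}

A step size $\alpha>0$ and a block scalar $\rho\succ0$ are called \emph{admissible at $\theta$} if
\begin{equation}\label{eq:adm}
4\alpha\nm{u}_\rho^2\le\nm{u}_{\Gamma(\theta)}^2\ \ (u\in U),\qquad
4\alpha\nm{p}_{\rho^{-1}}^2\le\nm{p}_{\Theta(\theta)}^2\ \ (p\in V),\qquad
\alpha L\preceq\rho .
\end{equation}
For fixed $\alpha$ these are convex constraints on $m$ numbers, and they involve no oracle call. The next lemma is proved in Appendix \ref{app:scale}.

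\begin{lem}\label{lem:scale}
For every $\theta\in(0,1]$ there is an admissible pair with $\alpha=1/(24\Lambda(\theta))$.
\end{lem}

Take $x_0\in\operatorname{dom}F$, $p_0=q_0=-K^\top\lambda_0$ and $\theta_0=1$. Let $u_0$ be the $\Gamma(1)$-projection of $x_0$ onto $\mathcal F$. Write $\Gamma_k=\Gamma(\theta_k)$ and $\Theta_k=\Theta(\theta_k)$. With $(\alpha_k,\rho_k)$ admissible at $\theta_k$, we discretize \eqref{eq:flow} as
\begin{equation}\label{eq:first}
\left\{\begin{aligned}
y_k&=(x_k+\alpha_ku_k)/(1+\alpha_k),\\
x_{k+1}&=\argmin_x\Big\{\psi(x)+\tfrac12\nm{x}_M^2+\dual{\nabla h(y_k)-p_k,x}+\tfrac{1+\alpha_k}{2\alpha_k}\nm{x-y_k}_{\rho_k}^2\Big\},\\
d_k&=\tfrac{1+\alpha_k}{\alpha_k}(x_{k+1}-y_k),\qquad g_{k+1}=p_k-\rho_kd_k,\\
u_{k+1}&=\argmin_{u\in\mathcal F}\Phi_k(u),\qquad p_{k+1}=\argmin_{p\in V}\Psi_k(p),\\
q_{k+1}&=(q_k+\alpha_kg_{k+1})/(1+\alpha_k),\qquad\theta_{k+1}=\theta_k/(1+\alpha_k),
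\end{aligned}\right.
\end{equation}
where
\begin{align*}
\Phi_k(u)&=\nm{u-u_k}_{\Gamma_k}^2+\alpha_k\nm{u-x_{k+1}}_M^2-8\alpha_k\dual{\rho_kd_k,u-u_k},\\
\Psi_k(p)&=\nm{p-p_k}_{\Theta_k}^2+\alpha_k\nm{p-g_{k+1}}_N^2+8\alpha_k\dual{d_k,p-p_k}.
\end{align*}
The second line consists of $m$ parallel proximal steps, and the fourth of two weighted projections. The output is
\[
\hat x_k=x_k+\tfrac14N(p_k-q_k).
\]
On every block outside $\mathcal S$ it is the last proximal point, so sparsity or low rank is preserved.

\subsection{Analysis of a single step}
The discrete Lyapunov function is
\begin{equation}\label{eq:Ek}
\mathcal E_k=G(x_k)+\tfrac18\big(\nm{u_k-x^*}_{\Gamma_k}^2+\nm{p_k-p^*}_{\Theta_k}^2+\nm{q_k-p^*}_N^2\big).
\end{equation}

\begin{lem}\label{lem:step1}
Under Assumption \ref{as}, the scheme \eqref{eq:first} satisfies $(1+\alpha_k)\mathcal E_{k+1}\le\mathcal E_k$.
\end{lem}

\begin{proof}
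We drop the indices of $\alpha_k,\rho_k,d_k,g_{k+1},\Phi_k,\Psi_k$. Optimality of $x_{k+1}$ gives $g\in\nabla h(y_k)+Mx_{k+1}+\partial\psi(x_{k+1})$. Thus \eqref{eq:basic} applies with $v=u_k+d$. Since $\alpha L\preceq\rho$, we have $(1+\alpha)\nm{x_{k+1}-y_k}_L^2\le\alpha\nm{d}_\rho^2$. Inserting \eqref{eq:pair} and the definitions of $\Phi(x^*)$ and $\Psi(p^*)$, we obtain
\begin{equation}\label{eq:mid}
\begin{aligned}
8\big[(1+\alpha)G(x_{k+1})-G(x_k)\big]\le{}&\nm{u_k-x^*}_{\Gamma_k}^2+\nm{p_k-p^*}_{\Theta_k}^2-\Phi(x^*)-\Psi(p^*)\\
&-4\alpha\nm{d}_\rho^2-\alpha\nm{g-p^*}_N^2 .
\end{aligned}
\end{equation}
The quadratic parts of $\Phi$ and $\Psi$ are $\Gamma_k+\alpha M=(1+\alpha)\Gamma_{k+1}$ and $\Theta_k+\alpha N=(1+\alpha)\Theta_{k+1}$. Therefore
\[
\Phi(x^*)+\Psi(p^*)=\Phi(u_{k+1})+\Psi(p_{k+1})+(1+\alpha)\big(\nm{u_{k+1}-x^*}_{\Gamma_{k+1}}^2+\nm{p_{k+1}-p^*}_{\Theta_{k+1}}^2\big).
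\]
Put $e=(u_{k+1}-u_k)-\rho^{-1}(p_{k+1}-p_k)$. Its two terms are $\rho$-orthogonal because $U\perp V$. Hence \eqref{eq:adm} gives
\[
\Phi(u_{k+1})+\Psi(p_{k+1})\ge4\alpha\nm{e}_\rho^2-8\alpha\dual{\rho d,e}\ge-4\alpha\nm{d}_\rho^2 .
\]
Finally, $(1+\alpha)\nm{q_{k+1}-p^*}_N^2\le\nm{q_k-p^*}_N^2+\alpha\nm{g-p^*}_N^2$ by convexity. Substituting these three relations into \eqref{eq:mid} proves the lemma.
\end{proof}

\subsection{The nonergodic rate}

\begin{thm}\label{thm:first}
Under Assumption \ref{as}, the scheme \eqref{eq:first} satisfies, for all $k\ge0$,
\[
G(\hat x_k)\le2\theta_k\mathcal E_0,\qquad
\nm{K\hat x_k-b}\le\theta_k\mathcal R_0,\qquad
|F(\hat x_k)-F^*|\le\theta_k(2\mathcal E_0+\nm{\lambda^*}\mathcal R_0),
\]
where $\mathcal R_0=\nm{Kx_0-b}+\nm{K\sigma^{1/2}}\sqrt{2\mathcal E_0}$. If $\alpha_k\ge1/(24\Lambda(\theta_k))$ for all $k$, which Lemma \ref{lem:scale} permits, then
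\begin{equation}\label{eq:count}
k\le25\,\mathcal I(\theta_k).
\end{equation}
In particular, $\theta_k\le\epsilon$ whenever $k\ge25\,\mathcal I(\epsilon)$.
\end{thm}

\begin{proof}
Lemma \ref{lem:step1} gives $\mathcal E_k\le\theta_k\mathcal E_0$. By \eqref{eq:shift},
\[
G(\hat x_k)\le2G(x_k)+\tfrac1{16}\nm{p_k-q_k}_N^2\le2\mathcal E_k .
\]

The updates of $x$ and $p$ imply
\begin{align*}
(1+\alpha_k)(x_{k+1}-x^*)-(x_k-x^*)-\alpha_kd_k&\in U,\\
(1+\alpha_k)\Theta_{k+1}p_{k+1}-\Theta_kp_k-\alpha_kNg_{k+1}+4\alpha_kd_k&\in U .
\end{align*}
Hence the vector
\[
\zeta_k=x_k-x^*+\tfrac14(\Theta_kp_k-Nq_k)=\hat x_k-x^*+\tfrac14\theta_k\sigma p_k
\]
satisfies $(1+\alpha_k)K\zeta_{k+1}=K\zeta_k$. It follows that
\[
K\hat x_k-b=\theta_k\big[Kx_0-b+\tfrac14K\sigma(p_0-p_k)\big].
\]
Since $\nm{p_j-p^*}_\sigma^2\le8\mathcal E_0$ for all $j$, the feasibility bound follows. The objective bound follows from $F(x)-F^*=G(x)-\dual{\lambda^*,Kx-b}$.

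By \eqref{eq:mono} and $\ln(1+t)\ge t/(1+t)$, the integral of $\Lambda(\theta)/\theta$ over $[\theta_{k+1},\theta_k]$ is at least $\Lambda(\theta_k)/(24\Lambda(\theta_k)+1)\ge1/25$. Summation gives \eqref{eq:count}.
\end{proof}

\subsection{The mixed-type estimate for two blocks}
Let $m=2$ and $j=3-i$. The matrix enters through the four numbers
\[
s_i=\inf\{\nm{u^j}^2:Ku=0,\ \nm{u^i}=1\},\qquad
t_i=\inf\{\nm{A_j^\top\lambda}^2:\nm{A_i^\top\lambda}=1\}.
\]
They define the effective constants
\[
\hat\mu_i=\mu_i+s_i\mu_j,\quad\hat\gamma_i=\gamma_i+s_i\gamma_j,\quad
\hat\nu_i=\nu_i+t_i\nu_j,\quad\hat\sigma_i=\sigma_i+t_i\sigma_j .
\]
Below, a term involving an infimum over the empty set is read as zero.

\begin{coro}\label{coro:two}
Let $m=2$ and $c=1/125$. With the step sizes of Theorem \ref{thm:first}, for $k\ge1$,
\begin{equation}\label{eq:new}
\begin{aligned}
\theta_k\lesssim e^{-ck}&+\sum_{i=1}^2\min\Big\{\frac1{\sqrt{\hat\gamma_i\hat\sigma_i}\,k},\ \frac1{(\hat\mu_i\hat\sigma_i+\hat\nu_i\hat\gamma_i)k^2},\ e^{-ck\sqrt{\hat\mu_i\hat\nu_i}}\Big\}\\
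&+\sum_{i:\,L_i>0}\min\Big\{\frac{L_i}{\hat\gamma_ik^2},\ e^{-ck\sqrt{\hat\mu_i/L_i}}\Big\}.
\end{aligned}
\end{equation}
\end{coro}

\begin{proof}
In \eqref{eq:Lambda}, the largest values of $\nm{u^i}$ and $\nm{p^i}$ are $(\hat\mu_i+\theta\hat\gamma_i)^{-1/2}$ and $(\hat\nu_i+\theta\hat\sigma_i)^{-1/2}$. Thus
\begin{equation}\label{eq:five}
\Lambda(\theta)\le1+\sum_{i=1}^2\frac1{\sqrt{(\hat\mu_i+\theta\hat\gamma_i)(\hat\nu_i+\theta\hat\sigma_i)}}+\sum_{i=1}^2\sqrt{\frac{L_i}{\hat\mu_i+\theta\hat\gamma_i}},
\end{equation}
and each of the five terms is at most $\Lambda(\theta)$. Each nonzero term has the form $\ell(\theta)=(a_0+a_1\theta+a_2\theta^2)^{-1/2}$ with $a_0,a_1,a_2\ge0$. By \eqref{eq:count}, one of them satisfies
\[
ck\le\int_{\theta_k}^1\ell(\theta)\frac{{\rm d}\theta}\theta\le\min\Big\{\frac1{\sqrt{a_2}\,\theta_k},\ \frac2{\sqrt{a_1\theta_k}},\ \frac{\ln(1/\theta_k)}{\sqrt{a_0}}\Big\}.
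\]
Solving for $\theta_k$ gives \eqref{eq:new}.
\end{proof}

\begin{rem}
Take $\mathcal S=\emptyset$ and $\sigma_i=1/(2\nm{A_i}^2)$, so that $\nm{K\sigma^{1/2}}\le1$ and $\nm{p_0-p^*}_\sigma\le\nm{\lambda_0-\lambda^*}$. Replacing $s_i$ and $t_i$ by zero only enlarges \eqref{eq:new}. The result is then bounded by \eqref{eq:old}, up to the values of the absolute constants and the term $e^{-ck}$. The improvement comes from $s_i$, $t_i$ and $\nu_i$. It can change the order to $1/k^2$ or to a linear rate.
\end{rem}

\section{The Second Family: Fully Linearized Methods}\label{sec:second}

We now remove the projections. The flat primal and dual directions are
\[
U_0=\{u\in U:Mu=0\},\qquad V_0=\{p\in V:Np=0\}.
\]
Let $I_1$ be the set of blocks on which some element of $U_0$ is nonzero, and let $I_3$ be the corresponding set for $V_0$. In this section we assume
\begin{equation}\label{eq:cond}
I_1\cap I_3=\emptyset .
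\end{equation}
For two blocks this holds if both are strongly convex or both are smooth. It also holds in each of the following cases:
\begin{itemize}
\item[(a)] $f_2$ is strongly convex and $A_1$ is injective;
\item[(b)] $f_1$ is smooth and $\ran A_2\subset\ran A_1$;
\item[(c)] $f_1$ is smooth and $f_2$ is strongly convex, with $A_1$ and $A_2$ arbitrary.
\end{itemize}

Let $I_2$ contain the remaining blocks. Write $x^{(j)}$ and $K_j$ for the variables and columns in $I_j$, and put $K_{12}=[K_1,K_2]$. By definition, $\mu_i=0$ on $I_1$ and $\mathcal S\subset I_1\cup I_2$.

The step size of a linearized scheme is limited by the direct coupling of flat primal variables with flat multipliers. We break this coupling by two buffer variables $w^{(2)}\in\ran K_1^\top$ and $w^{(3)}\in\ran K_{12}^\top$, and replace $Kx=b$ by
\begin{equation}\label{eq:buffer}
K_1x^{(1)}-K_1w^{(2)}=0,\quad K_1w^{(2)}+K_2x^{(2)}-K_{12}w^{(3)}=0,\quad K_{12}w^{(3)}+K_3x^{(3)}=b .
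\end{equation}
We abbreviate this as $\bar Kz=\bar b$ with $z=(x,w^{(2)},w^{(3)})$. The three residuals sum to $Kx-b$. The multiplier is $\eta=(\eta^{(1)},\eta^{(2)},\eta^{(3)})$, with $\eta^{(1)}\in\ran K_1$ and $\eta^{(2)}\in\ran K_{12}$. The superscript $(j)$ is called the \emph{level}, and $z^{(j)}$ collects all primal variables of level $j$.

The functions $G,h,\psi$ do not depend on the buffers, and $M,N,L,p^*$ are extended by zero. Orthogonal projections of $x^*$ and $\lambda^*$ onto the above ranges give $(z^*,\eta^*)$ with $\bar Kz^*=\bar b$ and $\bar K^\top\eta^*=-p^*$.

Let $R_k$ multiply the levels $1,2,3$ by $\theta_k^{1/2},1,\theta_k^{-1/2}$, in both the primal and the dual space. For a small $\delta>0$ set
\[
\tau=\frac1{4\nm K},\qquad\alpha_k=\delta\sqrt{\theta_k},\qquad\theta_{k+1}=\frac{\theta_k}{1+\alpha_k},\qquad\theta_0=1 .
\]
Starting from $z_0=v_0=(x_0,0,0)$ with $x_0\in\operatorname{dom}F$ and from $\eta_0=0$, we iterate
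\begin{equation}\label{eq:second}
\left\{\begin{aligned}
&\bar\eta_{k+1}=\eta_k+\tau R_k(\bar Kv_k-\bar b),\qquad y_k=(z_k+\alpha_kv_k)/(1+\alpha_k),\\
&\tau^{-1}R_k(v_{k+1}-v_k)=\tfrac12M(z_{k+1}-v_{k+1})-g_{k+1}-\bar K^\top\bar\eta_{k+1},\\
&g_{k+1}\in\nabla h(y_k)+Mz_{k+1}+\partial\psi(z_{k+1}),\qquad v_{k+1}=z_{k+1}+(z_{k+1}-z_k)/\alpha_k,\\
&\eta_{k+1}=\eta_k+\tau R_k(\bar Kv_{k+1}-\bar b).
\end{aligned}\right.
\end{equation}
This is the parallel scheme of \cite[Section 3.4]{LZ}, applied to \eqref{eq:buffer} with new parameters and with $h$ linearized. Eliminating $v_{k+1}$ turns the two middle lines into one proximal step per block. An iteration needs at most three products with each $A_i$ and each $A_i^\top$. The range restrictions on the buffers and multipliers hold automatically.

\subsection{Estimate for one iteration}

\begin{lem}\label{lem:transfer}
There is a constant $C$, depending only on $K$, $M$ and $N$, such that all $z$ and $\eta$ in the above spaces satisfy
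\begin{align}
\nm{z^{(2)}}+\nm{z^{(3)}}&\le C\big(\nm z_M+\nm{(\bar Kz)^{(2)}}+\nm{(\bar Kz)^{(3)}}\big),\label{eq:tp}\\
\nm{\eta^{(1)}}+\nm{\eta^{(2)}}&\le C\big(\nm{\bar K^\top\eta}_N+\nm{K_1^\top(\eta^{(2)}-\eta^{(1)})}\big).\label{eq:td}
\end{align}
\end{lem}

\begin{proof}
Both sides are seminorms on a finite-dimensional space. It therefore suffices to show that each left side vanishes when the right side does.

In \eqref{eq:tp}, the vector $(w^{(2)},x^{(2)},x^{(3)})$ then belongs to $U_0$, so $x^{(2)}=0$ and $x^{(3)}=0$. It follows that $K_{12}w^{(3)}=0$ and $K_1w^{(2)}=0$, and both buffers vanish.

In \eqref{eq:td}, we then have $K_1^\top\eta^{(1)}=K_1^\top\eta^{(2)}$, and hence $A_i^\top\eta^{(2)}=0$ for every $i\in\mathcal S$. Thus $K^\top\eta^{(2)}\in V_0$, which forces $K_{12}^\top\eta^{(2)}=0$. So $\eta^{(2)}=0$, and then $\eta^{(1)}=0$.
\end{proof}

For this family we use the Lyapunov function
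\[
\mathcal H_k=G(z_k)+\frac{\alpha_k}{2\tau}\big(\nm{v_k-z^*}_{R_k}^2+\nm{\eta_k-\eta^*}_{R_k^{-1}}^2\big).
\]

\begin{lem}\label{lem:step2}
There is $\delta_0\in(0,1]$, depending only on $K,M,N,L$, such that $(1+\alpha_k)\mathcal H_{k+1}\le\mathcal H_k$ for all $k$ whenever $\delta\le\delta_0$.
\end{lem}

\begin{proof}
We drop the indices of $\alpha_k,R_k,g_{k+1},\bar\eta_{k+1}$ and put $\Delta v=v_{k+1}-v_k$. With respect to the levels, $\bar K$ is upper bidiagonal, and its blocks are submatrices of $\pm K$. Since $R$ increases with the level, $\nm{R^{1/2}\bar KR^{-1/2}}\le2\nm K$. Consequently,
\begin{equation}\label{eq:small}
\nm{\eta_{k+1}-\bar\eta}_{R^{-1}}=\tau\nm{\bar K\Delta v}_R\le\tfrac12\nm{\Delta v}_R .
\end{equation}
We require $4\tau\delta_0\nm L\le1$, so that $\tau\alpha L\preceq R/4$. The second line of \eqref{eq:second} reads
\begin{equation}\label{eq:stat}
g-p^*=\tfrac12M(z_{k+1}-v_{k+1})-\tau^{-1}R\Delta v-\bar K^\top(\bar\eta-\eta^*).
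\end{equation}
The inner products of its three terms with $v_{k+1}-z^*$ are
\begin{gather*}
\tfrac14\big(\nm{z_{k+1}-z^*}_M^2-\nm{v_{k+1}-z^*}_M^2-\nm{z_{k+1}-v_{k+1}}_M^2\big),\\
\tfrac1{2\tau}\big(\nm{v_k-z^*}_R^2-\nm{v_{k+1}-z^*}_R^2-\nm{\Delta v}_R^2\big),\\
\tfrac1{2\tau}\big(\nm{\eta_k-\eta^*}_{R^{-1}}^2-\nm{\eta_{k+1}-\eta^*}_{R^{-1}}^2+\nm{\eta_{k+1}-\bar\eta}_{R^{-1}}^2-\nm{\bar\eta-\eta_k}_{R^{-1}}^2\big).
\end{gather*}
Inserting them into \eqref{eq:basic} and using \eqref{eq:small}, we get
\begin{equation}\label{eq:diss}
(1+\alpha)G(z_{k+1})+\frac\alpha{2\tau}\big(\nm{v_{k+1}-z^*}_R^2+\nm{\eta_{k+1}-\eta^*}_{R^{-1}}^2\big)\le\mathcal H_k-\alpha\mathbb D,
\end{equation}
where
\[
\mathbb D=\tfrac14\big(\nm{v_{k+1}-z^*}_M^2+\nm{z_{k+1}-v_{k+1}}_M^2+\nm{g-p^*}_N^2\big)+\tfrac1{4\tau}\nm{\Delta v}_R^2+\tfrac\tau2\nm{\bar Kv_k-\bar b}_R^2 .
\]

We claim that
\[
\mathbb Q:=\sum_{j=2,3}\nm{(v_{k+1}-z^*)^{(j)}}^2+\sum_{j=1,2}\nm{(\eta_{k+1}-\eta^*)^{(j)}}^2\le C_*\mathbb D,
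\]
with $C_*$ depending only on $K,M,N$. By \eqref{eq:small}, $\nm{\bar Kv_{k+1}-\bar b}_R=O(\sqrt{\mathbb D})$. As $R\ge1$ on levels 2 and 3, \eqref{eq:tp} bounds the first sum.

For the second sum, note that the smooth blocks and $w^{(2)}$ lie in levels 1 and 2, where $R\le1$. Also, $g-p^*$ vanishes on $w^{(2)}$. By \eqref{eq:stat}, these components of $\bar K^\top(\bar\eta-\eta^*)$ are $O(\sqrt{\mathbb D})$. They form the right side of \eqref{eq:td} at $\bar\eta-\eta^*$. Passing from $\bar\eta$ to $\eta_{k+1}$ by \eqref{eq:small} proves the claim.

The primal weights $\alpha_kR_k$ are $\delta(\theta_k,\sqrt{\theta_k},1)$, and the dual weights $\alpha_kR_k^{-1}$ are $\delta(1,\sqrt{\theta_k},\theta_k)$. Each such weight $\pi_k$ satisfies
\begin{equation}\label{eq:weights}
0\le(1+\alpha_k)\pi_{k+1}-\pi_k\le\alpha_k\pi_{k+1}\le\alpha_k\delta,
\end{equation}
and the difference is zero when $\pi_k=\delta\theta_k$. Hence \eqref{eq:diss} gives
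\[
(1+\alpha)\mathcal H_{k+1}-\mathcal H_k\le\alpha\Big(\frac\delta{2\tau}\mathbb Q-\mathbb D\Big).
\]
The right side is nonpositive if also $\delta_0\le2\tau/C_*$.
\end{proof}

\subsection{The accelerated rate}
Let $K_{\mathcal S}$ collect the columns of the smooth blocks. If $K_{\mathcal S}^\top\lambda=0$, then $K^\top\lambda\in V_0$ and $K_{12}^\top\lambda=0$. Hence $\ran K_{12}=\ran K_{\mathcal S}$. In particular, the sum $r_k$ of the first two residuals of \eqref{eq:buffer} at $z_k$ lies in $\ran K_{\mathcal S}$.

When an output is requested, we start from $e=0$ and repeat
\[
e\leftarrow e-\nm K^{-2}K_{\mathcal S}^\top(K_{\mathcal S}e+r_k)
\]
until $\nm{K_{\mathcal S}e+r_k}\le\sqrt{\theta_k}\nm{r_k}$. By the singular value decomposition, this takes $O(1+\ln(1/\theta_k))$ steps, and $\nm e=O(\nm{r_k})$. Adding $e$ to the smooth blocks of $x_k$ defines $\hat x_k$. If $\mathcal S=\emptyset$, there are no buffers and $\hat x_k=x_k$.

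\begin{thm}\label{thm:second}
Suppose that Assumption \ref{as} and \eqref{eq:cond} hold, and let $\delta\le\delta_0$. Then \eqref{eq:second} satisfies $(1+\delta k/2)^{-2}\le\theta_k\le(1+\delta k/3)^{-2}$ and
\[
G(\hat x_k)+|F(\hat x_k)-F^*|+\nm{K\hat x_k-b}=O(\theta_k)=O(1/k^2).
\]
The hidden constants depend only on $K,M,N,L,\delta,\mathcal H_0$ and $\nm{\lambda^*}$. Computing $\hat x_k$ takes $k$ gradients and $k$ proximal steps per block, and at most $3k+O(\ln(k+2))$ products with each $A_i$ and $A_i^\top$.
\end{thm}

\begin{proof}
Since $\alpha_k\le1$, the increment $\theta_{k+1}^{-1/2}-\theta_k^{-1/2}=\theta_k^{-1/2}(\sqrt{1+\alpha_k}-1)$ lies in $[\delta/3,\delta/2]$. This gives the bounds on $\theta_k$ and the operation count. Lemma \ref{lem:step2} gives $\mathcal H_k\le\theta_k\mathcal H_0$.

Put $S_k=\alpha_kR_k^{-1}/\tau$. The bound on $\mathcal H_k$ shows that $S_k(\eta_k-\eta^*)$ is $O(\sqrt{\theta_k})$, and that its third level is $O(\theta_k)$. By \eqref{eq:second}, the vector $\zeta_k=\bar Kz_k-\bar b-S_k(\eta_k-\eta^*)$ obeys
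\[
(1+\alpha_k)\zeta_{k+1}=\zeta_k-\big[(1+\alpha_k)S_{k+1}-S_k\big](\eta_{k+1}-\eta^*).
\]
The bracket vanishes on level 3, so $\zeta_k^{(3)}=\theta_k\zeta_0^{(3)}$. On all levels, \eqref{eq:weights} yields
\[
\frac{\nm{\zeta_k}}{\theta_k}\le\nm{\zeta_0}+O\Big(\sum_{j<k}\frac{\alpha_j}{\sqrt{\theta_j}}\Big)=O(1+k)=O(\theta_k^{-1/2}).
\]
Thus $\nm{r_k}=O(\sqrt{\theta_k})$ and $\nm{Kx_k-b-r_k}=O(\theta_k)$. It follows that $\nm{K\hat x_k-b}=O(\theta_k)$. By \eqref{eq:shift}, $G(\hat x_k)\le2G(x_k)+O(\nm e^2)=O(\theta_k)$. The objective bound follows as in Theorem \ref{thm:first}.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

Fix $K$, $\mathcal S$ and all parameters. For $D\ge1$, consider \eqref{eq:prob} with variable $x\in\R^{n\times D}$, the Frobenius norm and the constraint $Kx=0$. The conditions \eqref{eq:adm} hold column by column. Hence Theorem \ref{thm:first} applies with the same $\theta_k$ for every $D$, and the constants in Theorem \ref{thm:second} are likewise independent of $D$. In this section $\mathcal E_0$ is \eqref{eq:Ek} at $x_0=u_0=p_0=q_0=0$.

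A \emph{method} knows $K$ and the parameters, may use randomness, and performs any computation for free. In one \emph{round} it obtains, for every $i$, the value and gradient of $h_i$ at one point. In the same round it obtains one proximal point of $\psi_i$, with any input and step size, and the value of $\psi_i$ there. An iteration of \eqref{eq:first} or \eqref{eq:second} takes two rounds.

We use the normalization
\begin{equation}\label{eq:normal}
\Gamma(\theta)\Theta(\theta)\preceq\tfrac14I,\qquad L\Theta(\theta)\preceq\Lambda(\theta)^2I,\qquad\Lambda(\theta)\ge41 .
\end{equation}
If it holds at $\theta$, it holds at every smaller value. It holds for all small $\theta$ if $\Lambda$ is unbounded and $L_i>3\mu_i$ on $\mathcal S$.

\subsection{From an extremal pair to a chain}
Fix $\theta$ satisfying \eqref{eq:normal}. In this section $\Gamma_i$ and $\Theta_i$ denote the block entries of $\Gamma=\Gamma(\theta)$ and $\Theta=\Theta(\theta)$. The number $\kappa=1/\max\{\Lambda_1,\Lambda_2\}$ satisfies $\kappa\le1/20$ and $\kappa\Lambda\le3$.

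\begin{lem}\label{lem:seed}
There are $X,Z\in\R^{n\times2}$, with columns in $U$ and $V$ respectively, and for each block $i$ a list of at most two pairs $(Y,\tau)$ with $0\ne Y\in\R^{n_i\times2}$ and $\tau>0$. Writing $\hat X=X^i-\tau Y$, they have the following properties.
\begin{itemize}
\item[(a)] $Z^i=\Gamma_iX^i+\sum Y$, where the sum runs over the list of block $i$.
\item[(b)] Every pair satisfies $\hat X\neq0$ and $\dual{\hat X,Y}\ge-5\kappa\nm{\hat X}\nm Y$.
\item[(c)] $1\le\nm X_\Gamma\lesssim1$ and $\nm Z_\Theta\lesssim1$. The sum of $\nm{\hat X}\nm Y$ over all pairs is $\lesssim1/\kappa$.
\item[(d)] If $\Lambda_1\ge\Lambda_2$, each list has at most one pair and $\tau=2\Theta_i$. Otherwise $\tau=4/L_i$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Case $\Lambda_1\ge\Lambda_2$.} Let $(u,p)$ attain $\Lambda_1$. Write $u^i=a_i\bar u^i$ and $p^i=b_i\bar p^i$ with unit vectors and $a_i,b_i\ge0$. Then $u$ also maximizes the linear functional $(b_i\bar u^i)_i$ over its ellipsoid, with value $1/\kappa$, and similarly for $p$. The Lagrange conditions say that
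\[
z:=\big((\Gamma_ia_i-\kappa b_i)\bar u^i\big)_i\in V,\qquad
w:=\big((\Theta_ib_i-\kappa a_i)\bar p^i\big)_i\in U .
\]
By \eqref{eq:normal}, both $\nm z_\Theta$ and $\nm w_\Gamma$ are at most $\frac12+\kappa\le1$.

Take $X=[u,2w]$ and $Z=[z,p]$. Unless $a_i=b_i=0$, give block $i$ the pair $Y=Z^i-\Gamma_iX^i$, $\tau=2\Theta_i$. Then $Y=[-\kappa b_i\bar u^i,\ \beta\bar p^i]$ and $\hat X=[\xi\bar u^i,\ \xi'\bar p^i]$, where
\begin{align*}
\beta&=(1-2\Gamma_i\Theta_i)b_i+2\kappa\Gamma_ia_i\ge b_i/2,\qquad\xi=a_i+2\kappa\Theta_ib_i\ge a_i,\\
\xi'&=4\Gamma_i\Theta_i^2b_i-2\kappa(1+2\Gamma_i\Theta_i)a_i\ge-3\kappa a_i .
\end{align*}
Here $\beta,\xi>0$ and $\dual{\hat X,Y}=-\kappa b_i\xi+\beta\xi'\ge-5\kappa\xi\beta$. This proves (b).

Further, $1\le\nm X_\Gamma^2\le5$ and $\nm Z_\Theta^2\le2$. The definition of $\Lambda_1$ gives $\sum_i\nm{X^i}\nm{Z^i}\le6\Lambda_1$. Hence
\[
\sum\nm{\hat X}\nm Y\le\sum_i\nm{X^i}\nm{Z^i}+\nm X_\Gamma^2+2\nm{Z-\Gamma X}_\Theta^2\lesssim1/\kappa .
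\]

\emph{Case $\Lambda_2>\Lambda_1$.} Let $u$ attain $\Lambda_2$. Then $z=\Gamma u-\kappa^2Lu\in V$, and \eqref{eq:normal} gives $\nm z_\Theta\le\frac12+\kappa\Lambda\le4$. Take $X=[u,0]$ and $Z=[z,0]$. If $L_iu^i\ne0$, give block $i$ the two pairs
\[
Y=\tfrac12\kappa L_i\,[-\kappa u^i,\ \pm u^i],\qquad\tau=4/L_i .
\]
Then $\hat X=[(1+2\kappa^2)u^i,\ \mp2\kappa u^i]$ and
\[
\dual{\hat X,Y}=-\tfrac12\kappa^2(3+2\kappa^2)L_i\nm{u^i}^2\ge-3\kappa\nm{\hat X}\nm Y .
\]
Finally, $\sum\nm{\hat X}\nm Y\le4\kappa\nm u_L^2=4/\kappa$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
There is an absolute constant $C_1\ge1$ with the following property. Let $\theta\in(0,1]$ satisfy \eqref{eq:normal} and let $k\ge0$. For all large $D$ and every method with $k$ rounds, there is an instance satisfying Assumption \ref{as} and $\mathcal E_0\le C_1$ on which the output $\hat x$ obeys
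\[
G(\hat x)\ge\frac\theta{80}\exp\Big(-\frac{60k}{\Lambda(\theta)}\Big)
\]
with probability at least $1/2$.
\end{thm}

\begin{proof}
\emph{Step 1: the instance.} Put $\omega_l=(\kappa\theta)^{1/2}(1-10\kappa)^{(l-1)/2}$ for $1\le l\le T$, and $\omega_0=\omega_{T+1}=0$. For $T>k$ large enough,
\begin{equation}\label{eq:tail}
\sum_l\omega_l^2\le\frac\theta{10},\qquad
\sum_{l>k}\omega_l^2\ge\frac\theta{20}(1-10\kappa)^k\ge\frac\theta{20}e^{-60k/\Lambda}.
\end{equation}
Let $E_1,\dots,E_T\in\R^{2\times D}$ have as their rows a uniformly random orthonormal system of $2T$ vectors, and set $W=\sum_l\omega_lE_l$.

For each pair $(Y,\tau)$ of Lemma \ref{lem:seed}, define
\[
Y_\pm=\frac12\Big(Y\pm\frac{\nm Y}{\nm{\hat X}}\hat X\Big),\qquad
H_l=\omega_lY_+E_l+\omega_{l+1}Y_-E_{l+1},\qquad c_l=\dual{H_l,\hat XW}
\]
for $0\le l\le T$. Since $Y_+\perp Y_-$, the $H_l$ are mutually orthogonal. Their sum is $YW$. The numbers $c_l=\omega_l^2\dual{Y_+,\hat X}+\omega_{l+1}^2\dual{Y_-,\hat X}$ depend neither on $D$ nor on the $E_l$. By (b), for $l\ge1$,
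\[
c_l\ge\tfrac12\omega_l^2\nm{\hat X}\nm Y\big[(1-5\kappa)-(1-10\kappa)(1+5\kappa)\big]>0,
\]
while $c_0\ge-\kappa\theta\nm{\hat X}\nm Y$. The radius $B=\nm{\hat XW}$ is also independent of $D$ and the $E_l$. Let
\[
\phi(x)=\sum_{l=0}^T\max\{0,\dual{H_l,x}-c_l\}\ \text{ if }\nm x\le B,\qquad\phi(x)=+\infty\ \text{ otherwise}.
\]
Let $\phi_\tau(x)=\min_z\{\phi(z)+\nm{x-z}^2/(2\tau)\}$ be its Moreau envelope, and set
\[
f_i=\frac{\Gamma_i}2\nm\cdot^2+\sum\phi_\tau,
\]
with the sum over the list of block $i$. We have $YW\in\partial\phi(\hat XW)$, so $\nabla\phi_\tau(X^iW)=YW$. By (a), the solution is $x^*=XW$ and $p^*=ZW$.

\emph{Step 2: the assumptions.} Suppose first that $\Lambda_1\ge\Lambda_2$. We take $f_i-\frac{\mu_i}2\nm\cdot^2$ as $\psi_i$ if $i\notin\mathcal S$, and as $h_i$ if $i\in\mathcal S$. The latter is allowed because $\Gamma_i+1/(2\Theta_i)\le1/\Theta_i\le\mu_i+L_i$.

If $\Lambda_2>\Lambda_1$, the envelopes are together $L_i/2$-smooth and go into $h_i$. The term $\frac{\theta\gamma_i}2\nm\cdot^2$ is $\psi_i$ if $i\notin\mathcal S$. If $i\in\mathcal S$, it joins $h_i$, which is allowed because \eqref{eq:normal} gives $\theta\gamma_i\le L_i/4$.

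Since $F\ge0$, (c) yields $G(0)\le F(0)\le\kappa\theta\sum\nm{\hat X}\nm Y\lesssim\theta$. By (c) and \eqref{eq:tail}, $\nm{x^*}_\Gamma^2+\nm{p^*}_\Theta^2\lesssim\theta$. As $\Gamma(1)\preceq\Gamma/\theta$ and $N\preceq\Theta(1)\preceq\Theta/\theta$, we conclude that $\mathcal E_0\lesssim1$.

\emph{Step 3: one round reveals one $E_l$.} An oracle answer at a point is determined by proximal points of the functions $\phi$ at a positive multiple of that point, together with the values of $\phi$ there. This follows from the standard formulas
\[
\nabla\phi_\tau(y)=\frac{y-\operatorname{prox}_{\tau\phi}(y)}\tau,\qquad
\operatorname{prox}_{s\phi_\tau}(y)=\frac{\tau y+s\operatorname{prox}_{(s+\tau)\phi}(y)}{s+\tau},
\]
since adding a multiple of $\nm\cdot^2$ only rescales the input and the step of a proximal map.

Let $\Pi_j$ project $\R^D$ onto the orthogonal complement of the rows of $E_1,\dots,E_j$. Fix $\varsigma>0$, independent of $D$, with $\varsigma^2T\le1/2$ and $4\varsigma\omega_1\nm YB\le c_l$ for all pairs and all $l\ge1$. Call a matrix $y$ \emph{$j$-blind} if $\nm{yE_l^\top}\le\varsigma\nm{y\Pi_j}$ for all $l>j$. Let $\phi^j$ be $\phi$ without the terms $l>j$. It depends only on $E_1,\dots,E_{j+1}$.

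Let $j<k$, let $y$ be $j$-blind, and let $z=\operatorname{prox}_{t\phi^j}(y)$ with $t>0$. By optimality, $z=s(y-\sum_{l\le j}t_lH_l)$ for some $s\in(0,1]$ and scalars $t_l$. Therefore
\[
B\ge\nm{z\Pi_{j+1}}=s\nm{y\Pi_{j+1}}\ge\tfrac12s\nm{y\Pi_j}.
\]
For $l>j$, orthogonality of the $H_l$ gives
\[
\dual{H_l,z}=s\dual{H_l,y}\le2\omega_1\nm Y\,\varsigma s\nm{y\Pi_j}\le c_l .
\]
Thus $\phi(z)=\phi^j(z)$. Since $\phi\ge\phi^j$, also $z=\operatorname{prox}_{t\phi}(y)$.

Now run the method with $\phi^j$ in place of $\phi$ in round $j+1$. Apart from the random seed, the queries of that round depend only on $E_1,\dots,E_j$, and the output depends only on $E_1,\dots,E_k$. Given $E_1,\dots,E_j$, the rows of any later $E_l$ are uniform unit vectors in $\ran\Pi_j$. For such a query $y$ this gives $\mathbb E\nm{yE_l^\top}^2=2\nm{y\Pi_j}^2/(D-2j)$.

By Markov's inequality and a union bound, with probability at least
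\[
1-\frac{4m(k+1)T}{\varsigma^2(D-2k)},
\]
every query in round $j+1$ is $j$-blind and every $\hat x^i$ is $k$-blind. For large $D$ this probability is at least $1/2$. On this event the modified run coincides with the true run, by induction on the rounds.

\emph{Step 4: the error.} On the same event,
\[
|\dual{\hat x^i\Pi_k,x^{*i}\Pi_k}|\le\varsigma\sqrt T\,\nm{\hat x^i\Pi_k}\nm{x^{*i}\Pi_k}.
\]
Hence $\nm{\hat x^i-x^{*i}}^2\ge\frac12\nm{x^{*i}\Pi_k}^2=\frac12\nm{X^i}^2\sum_{l>k}\omega_l^2$. Since $G(\hat x)\ge\frac12\nm{\hat x-x^*}_\Gamma^2$ and $\nm X_\Gamma\ge1$, the bound follows from \eqref{eq:tail}. By Fubini's theorem, it holds with probability at least $1/2$ for some fixed choice of the $E_l$.
\end{proof}

\subsection{Consequences}
Let $\mathcal C(\epsilon)$ be the least $k$ such that, for every $D$, some method with $k$ rounds achieves $G(\hat x)\le\epsilon\mathcal E_0$ with probability greater than $1/2$ on every instance.

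\begin{coro}\label{coro:minimax}
Suppose that \eqref{eq:normal} holds at $\theta=1$. For all $\epsilon$ below an absolute constant,
\[
\mathcal I(\epsilon)\lesssim\mathcal C(\epsilon)\lesssim\mathcal I(\epsilon)\quad\text{if }m=2,\qquad
\frac{\mathcal I(\epsilon)}{\ln\ln(1/\epsilon)}\lesssim\mathcal C(\epsilon)\lesssim\mathcal I(\epsilon)\quad\text{for every }m .
\]
\end{coro}

\begin{proof}
Theorem \ref{thm:first} gives $\mathcal C(\epsilon)\le2\lceil25\,\mathcal I(\epsilon/2)\rceil$. With $c_0=1/(80eC_1)$, Theorem \ref{thm:lower} gives
\[
60\,\mathcal C(c_0\epsilon)\ge\mathcal J(\epsilon):=\sup_{\epsilon\le\theta\le1}\Lambda(\theta)\ln(e\theta/\epsilon).
\]
Both claims now follow from Lemma \ref{lem:int} in Appendix \ref{app:int}.
\end{proof}

\begin{coro}\label{coro:iff}
Assume that $L_i>3\mu_i$ on $\mathcal S$. If \eqref{eq:cond} holds, the scheme \eqref{eq:second} has the rate $O(1/k^2)$ uniformly in $D$. If it fails, there is $c>0$ such that, for all large $k$ and suitable $D$, every method with $k$ rounds has $G(\hat x)\ge c/k$ with probability at least $1/2$ on some instance with $\mathcal E_0\le C_1$.
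\end{coro}

\begin{proof}
The first claim is Theorem \ref{thm:second}. For the second, take $u\in U_0$ and $p\in V_0$ that are both nonzero on some block. Then $\nm u_{\Gamma(\theta)}=\sqrt\theta\nm u_\gamma$ and $\nm p_{\Theta(\theta)}=\sqrt\theta\nm p_\sigma$. Hence $\Lambda(\theta)\ge c'/\theta$ for some $c'>0$. For large $k$, Theorem \ref{thm:lower} applies with $\theta=1/k$.
\end{proof}

Since $G(x)\le|F(x)-F^*|+\nm{\lambda^*}\nm{Kx-b}$, these lower bounds also apply to this combination of the objective residual and the feasibility violation.

\section{Concluding Remarks and Discussion}\label{sec:end}

The function $\Lambda$ takes the place of the block norms in the mixed-type estimate of \cite{LZ}. For two blocks it describes the minimax oracle complexity of each matrix through the $1/k$, $1/k^2$ and linear regimes. We close with the limits of these results.

\subsection{Cost of the linear algebra}
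The absolute constants belong to \eqref{eq:first}, which uses projections, and the lower bound counts only calls to $h_i$ and $\psi_i$. The scheme \eqref{eq:second} has the iteration cost of the linearized methods in \cite{LZ}, up to a factor of three. Its parameter $\delta_0$, however, depends on small singular values through Lemma \ref{lem:transfer}. We do not claim that this dependence is optimal, and \eqref{eq:old} may be the smaller bound for moderate $k$.

\subsection{Assumptions and other oracles}
We require $h_i$ to be smooth on the whole space, whereas \cite{LZ} needs smoothness only on the constraint set of the block. The semi-implicit schemes of \cite{LZ} minimize an augmented Lagrangian exactly in one block. For a nonsmooth block this is in general a stronger oracle, and Theorem \ref{thm:lower} does not cover it.

\subsection{More than two blocks}
For $m\ge3$, the factor $\ln\ln(1/\epsilon)$ in Corollary \ref{coro:minimax} is open. It arises only in the comparison of $\mathcal I$ with $\mathcal J$.

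\appendix

\section{Proof of Lemma \ref{lem:scale}}\label{app:scale}

Let $\mathcal A$ and $\mathcal B$ be the convex hulls in $\R^m$ of the vectors $(\nm{u^i}^2)_i$ and $(\nm{p^i}^2)_i$, with $u$ and $p$ as in \eqref{eq:Lambda}. Both sets are compact.

Write $a\in\mathcal A$ as a convex combination $a_i=\sum_jt_j\nm{u_j^i}^2$. Put $u=\sum_j\varepsilon_j\sqrt{t_j}\,u_j\in U$, with independent random signs $\varepsilon_j$. Expanding the powers gives
\[
\mathbb E\nm u_{\Gamma(\theta)}^2\le1,\qquad\mathbb E\nm{u^i}^2=a_i,\qquad\mathbb E\nm{u^i}^4\le3a_i^2 .
\]
H\"older's inequality then gives $\mathbb E\nm{u^i}\ge\sqrt{a_i/3}$. Construct $p\in V$ independently from $a'\in\mathcal B$ in the same way. It follows that
\[
\frac13\sum_i\sqrt{a_ia_i'}\le\mathbb E\sum_i\nm{u^i}\nm{p^i}\le\Lambda_1\,\mathbb E\nm u_{\Gamma(\theta)}\,\mathbb E\nm p_{\Theta(\theta)}\le\Lambda_1 .
\]

The function $\sum_i(r_ia_i+a_i'/r_i)$ is continuous, convex in $r\in(0,\infty)^m$, and linear on the compact convex set $\mathcal A\times\mathcal B$. Under these conditions Sion's theorem \cite{Si} allows the infimum and the maximum to be exchanged:
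\[
\inf_r\max_{a,a'}\sum_i\Big(r_ia_i+\frac{a_i'}{r_i}\Big)=2\max_{a,a'}\sum_i\sqrt{a_ia_i'}\le6\Lambda_1 .
\]
Hence some block scalar $r\succ0$ satisfies $\nm u_r^2\le(6\Lambda_1+1)\nm u_{\Gamma(\theta)}^2$ on $U$ and $\nm p_{r^{-1}}^2\le(6\Lambda_1+1)\nm p_{\Theta(\theta)}^2$ on $V$. Take $\alpha=1/(24\Lambda)$ and $\rho=r+\alpha L$. Then \eqref{eq:adm} holds, because
\[
4\alpha(6\Lambda_1+1)+4\alpha^2\Lambda_2^2\le\frac{1+\Lambda_1+\Lambda_2}{\Lambda}=1 .
\]

\section{Estimates of the Integral}\label{app:int}

\begin{lem}\label{lem:int}
Let $0<\epsilon\le1/2$ and $0<t\le1$. Then $\mathcal I(t\epsilon)\le C_t\,\mathcal I(\epsilon)$, where $C_t$ depends only on $t$. Moreover, $\mathcal I(\epsilon)\le\mathcal J(\epsilon)\ln\ln(e/\epsilon)$. If $m=2$, then $\mathcal I(\epsilon)\le15\,\mathcal J(\epsilon)$.
\end{lem}

\begin{proof}
By \eqref{eq:mono}, $\mathcal I(\epsilon)\ge\Lambda(2\epsilon)\ln2$ and $\mathcal I(t\epsilon)-\mathcal I(\epsilon)\le\frac2t\Lambda(2\epsilon)\ln\frac1t$. This proves the first claim. The second follows by integrating $\Lambda(\theta)\le\mathcal J(\epsilon)/\ln(e\theta/\epsilon)$ against ${\rm d}\theta/\theta$.

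For $m=2$, let $\ell(\theta)=(a_0+a_1\theta+a_2\theta^2)^{-1/2}\le\Lambda(\theta)$ be a nonzero term of \eqref{eq:five}. Let $\theta_*$ be the largest $\theta\in[\epsilon,1]$ with $a_1\theta+a_2\theta^2\le a_0$, or $\theta_*=\epsilon$ if there is none. Then $\ell(\theta)\le\sqrt2\,\ell(\theta_*)$ on $(\epsilon,\theta_*)$, and $\ell(\theta)\le\sqrt{2\theta_*/\theta}\,\ell(\theta_*)$ on $(\theta_*,1)$. Therefore
\[
\int_\epsilon^1\ell(\theta)\frac{{\rm d}\theta}\theta\le\sqrt2\,\ell(\theta_*)\Big(\ln\frac{\theta_*}\epsilon+2\Big)\le3\,\mathcal J(\epsilon).
\]
Summing over the five terms gives the last claim.
\end{proof}

\end{document}
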